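# Adapting to Unknown Smoothness in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

Learning algorithms for continuous Markov decision processes are tuned to the smoothness of the optimal value function, which depends on the long-run behavior of an unknown system. We determine the cost of not knowing it. Consider a discounted problem of state-action dimension $d$, with $\nu$-Hölder rewards, Wasserstein-Lipschitz transitions and a $\beta$-Hölder optimal value function, and put $D=\max\{d/\nu+2,\ d/\beta\}$. On one trajectory without resets, the Pareto-optimal regret exponents are exactly the functions $\max\{\theta,\,1-\theta/(D-1)\}$ with $(d+1)/(d+2)\le\theta<1$. A polynomial-time algorithm that knows neither $\nu$ nor $\beta$ attains each of them. Confidence statements behave differently. With a simulator, an honest confidence band attains the optimal width $n^{-1/D}$, up to logarithms, simultaneously for all $\beta$. We show that such adaptation is impossible from the learner's own trajectory.

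## 1. Introduction

Many applications of reinforcement learning (RL), such as robotics and process control, have continuous states and actions. Nonparametric guarantees for these problems rest on smoothness, and the algorithms use it to set a grid size, a bandwidth or an exploration bonus (Ortner and Ryabko 2012, Sinclair et al. 2019, Domingues et al. 2021).

The smoothness of the value function is hard to know in advance. Suppose that one step of the dynamics stretches distances by at most $L$ and that the discount factor $\gamma$ exceeds $1/L$. General theory then guarantees only a Hölder exponent of about $\ln(1/\gamma)/\ln L$ (Maran et al. 2023, Harder and Peitz 2024). For $\gamma=0.99$ and $L=2$ this is below $0.015$, although a particular system with these parameters may have a Lipschitz value function. Tuning to the worst case gives a nearly vacuous bound, while tuning to the best case forfeits the guarantee. The best compromise is known for continuum-armed bandits (Hadiji 2019). To our knowledge, it has been open for Markov decision processes (MDPs).

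There are four obstacles.

(I) A rough value function behind Lipschitz dynamics is easier to learn than a rough reward. Single-scale discretizations do not exploit this, so selecting among them is not enough.

(II) Multiscale estimates of a Bellman backup are not monotone in the value function, whereas the usual proofs of optimism rely on monotonicity.

(III) Without resets, candidate algorithms cannot be compared from a common initial state. An error caused by a wrong guess also enters later backups.

(IV) In nonparametric estimation, honest confidence intervals generally cannot adapt to smoothness (Low 1997).

Our approach is to estimate each backup from below, by replacing the value function with a Lipschitz minorant. This estimate is valid whatever the smoothness of the value function, which affects only its accuracy. We can therefore take the best of several estimates, and pay for exploration with a separate bonus that has a fixed budget. We obtain the following results.

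- One algorithm satisfies an instance-dependent regret bound (Theorem 1). For any budget $B$ between $\sqrt T$ and $T$, its regret is $\tilde O(B+TB^{-1/(D-1)})$ on all Hölder classes at once.
- No algorithm has a better trade-off (Theorem 2). This identifies the entire Pareto frontier (Theorem 3).
- With a simulator, confidence bands and policy certificates adapt to the smoothness of the value function at no polynomial cost (Theorem 4). They cannot do so from a trajectory, and they cannot adapt to the smoothness of the reward (Theorem 5).

### Related Work

**RL in Metric Spaces.** Song and Sun (2019) and Sinclair et al. (2019) obtain the regret exponent $(d+1)/(d+2)$ in episodic problems with Lipschitz $Q^*$. Applied to a $\beta$-Hölder $Q^*$ with known $\beta$, their approach gives $1-1/(d/\beta+2)$. Other work uses total-variation smoothness (Ortner and Ryabko 2012), kernel smoothing (Domingues et al. 2021, Long et al. 2026), or higher-order smoothness (Maran et al. 2024). These rates require the smoothness as an input. We use the frozen targets of delayed Q-learning (Strehl et al. 2006). Our bound on the cost of stale targets is a multiscale form of the charging argument of Jin et al. (2018), which Liu and Su (2020) adapted to discounted regret.

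**Adaptation.** Locatelli and Carpentier (2018) show that cumulative regret in bandits cannot adapt to smoothness. Hadiji (2019), the closest work to ours, finds the frontier $\max\{\theta,1-\theta\nu/(\nu+1)\}$ for one-dimensional bandits. Our lower bounds follow their scheme of hiding a better option in a costly region. We combine it with an unstable fixed point of the kind used by Maran et al. (2023, 2024). Our way of combining resolutions is related to Lepski's method (Lepski et al. 1997).

**Robust and Multilevel Backups.** Lipschitz envelopes are the dual form of worst-case expectations over Wasserstein balls (Blanchet and Murthy 2019). Wang et al. (2020) use them to bracket a policy value in a finite MDP between a robust and an optimistic recursion, a technique we use in Section 5. Wang and Blanchet (2026) show that Wasserstein robustness makes value functions locally Lipschitz. Allocating fewer samples to smaller corrections is multilevel Monte Carlo (Heinrich 2001, Giles 2008), recently used for planning under non-expansive dynamics (arXiv:2612.32437).

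Section 2 states the problem, and Section 3 constructs the backup. Sections 4 and 5 treat regret and confidence bands, respectively. All proofs are in the Appendices.

## 2. Reinforcement Learning with Unknown Smoothness

Let $\mathcal S=[0,1]^p$ and $\mathcal A=[0,1]^q$ with $p,q\ge1$, and let $d=p+q$. Distances are in the maximum norm. Playing $z=(s,a)$ yields a reward in $[0,1]$ with mean $r(z)$ and a next state with law $P_z$. We assume that $r$ is continuous and $P$ is weakly continuous. Fix $\gamma\in(0,1)$, put $H=1/(1-\gamma)$, and write

$$\mathcal TV(z)=(1-\gamma)r(z)+\gamma P_zV.$$

The optimal value functions take values in $[0,1]$ and satisfy $Q^*=\mathcal TV^*$ and $V^*(s)=\max_aQ^*(s,a)$.

For $0<\beta\le\nu\le1$ and $L\ge1$, let $\mathfrak M(\nu,\beta;L)$ be the class of MDPs such that, for all $z,z',s,s'$ and all Lipschitz $f$,

$$\begin{aligned}
|r(z)-r(z')|&\le L\|z-z'\|^\nu,\\
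|P_zf-P_{z'}f|&\le L\|z-z'\|^\nu\operatorname{osc}(f)+L\|z-z'\|\operatorname{Lip}(f),\\
|V^*(s)-V^*(s')|&\le L\|s-s'\|^\beta .
\end{aligned}\tag{1}$$

Here $\operatorname{osc}(f)=\sup f-\inf f$. The second condition covers Wasserstein-Lipschitz kernels, including deterministic Lipschitz systems, as well as kernels that are Hölder in total variation. Every class contains $\mathfrak M(1,1;1)$. We write

$$D=D(\nu,\beta)=\max\{d/\nu+2,\ d/\beta\}.$$

The learner follows one trajectory for a known number $T$ of rounds. In round $t$ it plays $z_t=(s_t,a_t)$ and observes $R_t$ and $s_{t+1}$. Let $\mathcal F_t$ be the history up to and including $z_t$. The regret is

$$\operatorname{Reg}_T=\sum_{t\le T}\operatorname{gap}_t,\qquad \operatorname{gap}_t=V^*(s_t)-Q^*(z_t)\ge0.$$

For every stopping time $\tau\le T+1$, the Bellman equation gives

$$\mathbb E\sum_{t<\tau}\operatorname{gap}_t=(1-\gamma)\,\mathbb E\sum_{t<\tau}\big(V^*(s_t)-r(z_t)\big)+\gamma\,\mathbb E\big[V^*(s_1)-V^*(s_\tau)\big].\tag{2}$$

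Thus $H\,\mathbb E\operatorname{Reg}_T$ is within $H$ of the expected $\gamma$-regret of Liu and Su (2020). The notation $\tilde O$ hides logarithms and constants depending on $p,q,\gamma,\nu,\beta,L$.

## 3. A Multiscale Robust Backup

Let $u_j=2^{-j}$. Fix positive integers $M,\iota$ and a number $\bar L\ge1$. Each *level* $k\in\{1,\dots,M\}$ aims at accuracy $u_k$ and has a *capacity* $C_k\ge4^k$.

For each *scale* $j\in\{1,\dots,k\}$, let $\mathcal P_{k,j}$ be the finest partition of $[0,1]^d$ into at most $C_k4^{j-k}$ congruent dyadic cubes. Denote their side length by $h_{k,j}$, and set

$$n_{k,j}=2\iota\,4^{k-j},\qquad \lambda_{k,j}=\frac{u_k}{2\bar Lh_{k,j}}.$$

Then $\lambda_{k,j}$ is nondecreasing in $j$, and

$$h_{k,j}\le2(C_k4^{j-k})^{-1/d},\qquad |\mathcal P_{k,j}|\,n_{k,j}\le2\iota C_k.\tag{3}$$

For $V:\mathcal S\to[0,1]$, the largest $\lambda_{k,j}$-Lipschitz minorant of $V$ is

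$$E_{k,j}V(x)=\inf_y\{V(y)+\lambda_{k,j}\|x-y\|\}.$$

Given *targets* $V^1,\dots,V^k:\mathcal S\to[0,1]$, define $g_0=0$ and

$$g_j=\min\big\{g_{j-1}+2u_j,\ \max\{g_{j-1},\,E_{k,j}V^j-u_j\}\big\}.\tag{4}$$

A sample $(z_\tau,R_\tau,s'_\tau)$ has, at scale $j$, the score

$$y_j(\tau)=\mathbf 1\{j=1\}(1-\gamma)R_\tau+\gamma(g_j-g_{j-1})(s'_\tau).$$

The corresponding mean function is $\mu_j(z)=\mathbf 1\{j=1\}(1-\gamma)r(z)+\gamma P_z(g_j-g_{j-1})$.

To evaluate the backup at $z$, take for each $j$ a *window* $\mathcal W_j$ of $n_{k,j}$ samples from the cube of $\mathcal P_{k,j}$ containing $z$. The level-$k$ estimate is

$$Y_k(z)=\sum_{j=1}^k\frac1{n_{k,j}}\sum_{\tau\in\mathcal W_j}y_j(\tau)-5Mu_k.\tag{5}$$

We call a window *typical* if its average of $y_j(\tau)-\mu_j(z_\tau)$ is at most $u_k$ in absolute value. Two separate properties of the MDP determine the quality of (5).

**Definition 1.** Level $k$ is *sound* if, for all $j\le k$ and all $z,z'$ in a common cube of $\mathcal P_{k,j}$,

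$$|r(z)-r(z')|\le u_k\quad\text{and}\quad|P_zf-P_{z'}f|\le u_k$$

for every $\lambda_{k,j}$-Lipschitz $f$ with $\operatorname{osc}(f)\le1$. It is *sharp* if $\sup_zP_z(X_k)\le u_k$, where

$$X_k=\{x:\ |V^*(x)-V^*(y)|>u_j+\lambda_{k,j}\|x-y\|\text{ for some }y\text{ and some }j\le k\}.$$

**Lemma 1.** *The scores satisfy $0\le y_j\le2u_j$, and*

$$g_k\le\max\big\{0,\ \max_{j\le k}(E_{k,j}V^j-u_j)\big\}.\tag{6}$$

*If level $k$ is sound and the windows are typical, then:*

(I) $Y_k(z)\le\mathcal Tg_k(z)-2Mu_k$.

(II) *If level $k$ is also sharp and all targets satisfy $V^j\ge V^*-\xi$ for some $\xi\ge0$, then $Y_k(z)\ge Q^*(z)-\gamma\xi-11Mu_k$.*

Part (I) does not involve $V^*$. Part (II) requires smoothness of $V^*$ only at states that the dynamics are likely to reach. Neither part requires smooth targets.

**Lemma 2.** *Consider an MDP satisfying the first two conditions of (1), with $L\le\bar L$. Set $\Gamma_0=(2(2L)^{1/\nu})^d$ and $\Gamma=(4\bar L(2L)^{1/\beta})^d$. Level $k$ is sound if $C_k\ge\Gamma_02^{k(d/\nu+2)}$. If the third condition also holds and $C_k\ge\Gamma2^{kD}$, then level $k$ is sound and sharp.*

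## 4. Algorithm and the Price of Adaptation

### 4.1. Regret under an Exploration Budget

Let $T\ge4$ and $\delta\in(0,1)$, and choose a budget $B\in[\sqrt T,T]$. Set

$$M=\lfloor\tfrac12\log_2T\rfloor,\qquad \iota=\lceil\ln(4M^2T^M/\delta)\rceil,\qquad C_k=B2^k.$$

A sample collected for level $k$ costs roughly $u_k$ in regret, so these capacities give every level the same budget.

---

**Algorithm 1** Robust Backups with a Budgeted Bonus

Initialize $Q_0\equiv1$, and write $V_t(s)=\max_aQ_t(s,a)$. In each round $t$:

1. Play $a_t\in\arg\max_aQ_{t-1}(s_t,a)$.
2. Call level $k$ *available* at $z$ if, for every $j\le k$, the cube of $\mathcal P_{k,j}$ containing $z$ was visited at least $n_{k,j}$ times before round $t$.
3. For each available level, let $\mathcal W_j$ be the last $n_{k,j}$ of these visits, and let $\sigma_j$ be the first round in $\mathcal W_j$. Compute $Y_{t,k}(z)$ by (5) with targets $V^j=V_{\min(\sigma_j,\dots,\sigma_k)}$.
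4. Set
$$Q_t(z)=\Big[\min\Big\{Q_{t-1}(z),\ \min_m\big(\max_{k\le m}Y_{t,k}(z)+11Mu_m\big)\Big\}\Big]_+,$$
where $m\ge1$ ranges over those values for which levels $1,\dots,m$ are all available at $z$. An empty minimum is $+\infty$.

---

Each $Q_t$ is constant on the cubes of a partition with at most $B2^M\le T^{3/2}$ elements. The envelopes are therefore finite minima, and the running time is polynomial in $T$ and $d$.

**Theorem 1.** *Consider any MDP and any $m^*\in\{0,\dots,M\}$ such that levels $1,\dots,m^*$ are sound and sharp. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\operatorname{Reg}_T\le22MT2^{-m^*}+455M^5H\iota B.$$

*In particular, on $\mathfrak M(\nu,\beta;L)$ with $L\le\bar L$,*

$$\operatorname{Reg}_T\le44MT(\Gamma/B)^{1/(D-1)}+500M^5H\iota B.\tag{7}$$

The algorithm does not know $m^*$, and its estimates at finer levels may be wrong in either direction. The maximum over $k$ in Step 4 protects it from underestimates, and the minimum over $m$ protects it from overestimates. The choice $\bar L=\ln T$ makes (7) valid for every fixed $L$ once $T$ is large.

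### 4.2. The Pareto Frontier

Our lower bounds use the following condition on the class.

**Assumption 1.** *If $d/\beta>d/\nu+2$, then $L>\gamma^{-1/\beta}$.*

The threshold $\gamma^{-1/\beta}$ is the expansion rate at which Lipschitz dynamics can produce a singularity of order $\beta$ in the value function.

**Theorem 2.** *Under Assumption 1, there is a constant $c>0$, depending only on $p,q,\gamma,\nu,\beta,L$, with the following property. If an algorithm has expected regret at most $B$ on all of $\mathfrak M(1,1;1)$, where $B\ge1$, then on some MDP in $\mathfrak M(\nu,\beta;L)$,*

$$\mathbb E\operatorname{Reg}_T\ge cTB^{-1/(D-1)}-1.$$

For a family of algorithms indexed by $T$, define its regret exponent by

$$e(\nu,\beta)=\sup_{L\ge1}\ \limsup_{T\to\infty}\frac{\ln\big(1\vee\sup_{\mathfrak M(\nu,\beta;L)}\mathbb E\operatorname{Reg}_T\big)}{\ln T}.$$

**Theorem 3.** *Let $\theta_0=(d+1)/(d+2)$ and*

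$$e_\theta(\nu,\beta)=\max\Big\{\theta,\ 1-\frac{\theta}{D(\nu,\beta)-1}\Big\}.$$

(I) *For every $\theta\in[\theta_0,1]$, Algorithm 1 with $B=T^\theta$, $\bar L=\ln T$ and $\delta=1/T$ has $e\le e_\theta$ everywhere.*

(II) *Every family of algorithms has $e\ge e_\theta$ everywhere, for some $\theta\in[\theta_0,1]$.*

*Consequently, the pointwise-minimal attainable exponents are exactly the $e_\theta$ with $\theta_0\le\theta<1$.*

A learner who knows the smoothness can take $\theta=1-1/D$ and obtain the exponent $1-1/D$. No algorithm does so for two different values of $D$. For Lipschitz rewards, adaptation is therefore free over the range $\beta\ge d/(d+2)$, on which $D$ is constant. It has a polynomial cost over any larger range.

**Remark 1.** Take $\nu=1$ and $\theta=\theta_0$. Then $e_\theta<1-1/(d/\beta+2)$ whenever $d/(3d+4)<\beta<1$. In this range, Algorithm 1 improves on the exponent that single-scale discretization attains with knowledge of $\beta$.

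## 5. Uncertainty Quantification

### 5.1. Bands that Adapt to the Value Function

Suppose now that $\nu$ and $L$ are known and $\beta$ is not. We observe samples $(z_\tau,R_\tau,s'_\tau)$, where each $z_\tau$ may depend arbitrarily on the past. This includes both simulator queries and logged trajectories.

Take $\bar L=L$ and a common capacity $C_k=C\ge\Gamma_02^{d/\nu+2}$. Let $M$ be the largest integer with $C\ge\Gamma_02^{M(d/\nu+2)}$, so that all levels are sound. Split the data at fixed times into $I=\lceil H\ln C\rceil$ consecutive blocks, and set $\iota=\lceil\ln(4IM^2C/\delta)\rceil$.

---

**Algorithm 2** Robust and Optimistic Value Iteration

Initialize $\underline Q\equiv0$ and $\overline Q\equiv1$. Let $\underline V$ and $\overline V$ denote their maxima over actions. For each block in turn:

1. At each $z$, consider every level whose cubes contain enough samples in this block. Use the first $n_{k,j}$ samples in each cube as windows.
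2. Compute $Y_k(z)$ with all targets equal to $\underline V$. Compute $Y'_k(z)$ with all targets equal to $1-\overline V$ and with rewards $1-R_\tau$.
3. Update $\underline Q\leftarrow\max\{\underline Q,\max_kY_k\}$ and $\overline Q\leftarrow\min\{\overline Q,\min_k(1-Y'_k)\}$, and clip both to $[0,1]$.

Return $\underline Q$, $\overline Q$ and a policy $\pi$ that is greedy for $\underline Q$.

---

We call the data *covering* if every block has at least $n_{k,j}$ samples in every cube of every $\mathcal P_{k,j}$. By (3), a simulator provides covering data with $n\le2\iota IM^2C=\tilde O(C)$ queries.

**Theorem 4.** *For every MDP satisfying the first two conditions of (1), the following hold with probability at least $1-\delta$.*

(I) *However the samples are placed, $\underline Q\le Q^*\le\overline Q$ and $\underline V\le V^\pi$.*

(II) *If the data are covering and the MDP belongs to $\mathfrak M(\nu,\beta;L)$, then*

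$$\|\overline Q-\underline Q\|_\infty\le46MH(\Gamma/C)^{1/D(\nu,\beta)}.$$

With a simulator, the band thus has width $\tilde O(n^{-1/D})$ at the true smoothness. The width is observable and bounds the suboptimality of $\pi$.

### 5.2. Limits of Honest Inference

**Theorem 5.** *Suppose Assumption 1 holds. Let an interval for $V^*(0)$, computed from $n$ adaptively placed samples, have coverage at least $0.9$ on $\mathfrak M(\nu,\beta;L)$. On some MDP in this class, its length is at least $cn^{-1/D}$ with probability at least $0.7$, where $c>0$ depends only on $p,q,\gamma,\nu,\beta,L$. This MDP can be taken in $\mathfrak M(1,1;1)$ in either of the following cases:*

(I) *The samples form a trajectory started at $0$.*

(II) $D=d/\nu+2$.

The first assertion shows that Theorem 4 is optimal up to logarithms even when $\beta$ is known. In cases (I) and (II), an honest interval must be wide on a member of the smoothest class, so it cannot adapt. The reason for (I) is that an instability may lie in states that the trajectory never enters. A simulator can inspect these states directly.

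## 6. Concluding Remarks

We have found the exact polynomial price of unknown smoothness for discounted regret, and shown that a simulator removes the price of unknown value smoothness for honest inference. We have not optimized the logarithmic factors or the dependence on $H$. Our lower bounds use systems that can be steered precisely, so subclasses such as kernels that are smooth in total variation may admit a better frontier. Average-reward regret and smoothness above order one are not covered.

## Appendix EC.1: Proofs for Section 3

*Proof of Lemma 1.* By (4), $0\le g_j-g_{j-1}\le2u_j$. Since $2u_1=1$, the bound on the scores follows. Induction gives (6), and shows that $g_j$ is $\lambda_{k,j}$-Lipschitz with values in $[0,1]$.

Apply soundness to $r$, $g_j$ and $g_{j-1}$. This gives $|\mu_j(z_\tau)-\mu_j(z)|\le2u_k$ for $\tau\in\mathcal W_j$. Each typical window average is therefore within $3u_k$ of $\mu_j(z)$. Since $\sum_j\mu_j=\mathcal Tg_k$,

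$$\mathcal Tg_k(z)-8Mu_k\le Y_k(z)\le\mathcal Tg_k(z)-2Mu_k.\tag{EC.1}$$

This proves (I).

For (II), fix $x\notin X_k$. For every $y$,

$$V^j(y)+\lambda_{k,j}\|x-y\|\ge V^*(x)-\xi-u_j.$$

Hence $E_{k,j}V^j(x)-u_j\ge V^*(x)-\xi-2u_j$. We claim that $g_j(x)\ge V^*(x)-\xi-2u_j$ for all $j\le k$. This holds for $j=0$. If it holds for $j-1$, then both arguments of the minimum in (4) satisfy it for $j$, because $u_{j-1}=2u_j$.

On $X_k$ we have $g_k\ge0\ge V^*-1$. Sharpness then gives $P_zg_k\ge P_zV^*-\xi-3u_k$. Combining this with (EC.1) proves (II). □

*Proof of Lemma 2.* If $C_k\ge\Gamma_02^{k(d/\nu+2)}$, then (3) gives $Lh_{k,j}^\nu\le u_k/2$. Also, $Lh_{k,j}\lambda_{k,j}\le u_k/2$. Soundness follows from (1).

Now let $C_k\ge\Gamma2^{kD}$. The preceding condition holds because $\Gamma\ge\Gamma_0$. Considering separately whether $L\rho^\beta\le u_j$, we get

$$L\rho^\beta\le u_j+L^{1/\beta}2^{j(1/\beta-1)}\rho\qquad(\rho\ge0).$$

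Thus $X_k$ is empty if $\lambda_{k,j}\ge L^{1/\beta}2^{j(1/\beta-1)}$ for all $j\le k$. By (3), it suffices that

$$C_k\ge(4\bar LL^{1/\beta})^d\,2^{\,2(k-j)+kd+jd(1/\beta-1)}.$$

The last exponent is affine in $j$. It equals $k(d+2)$ at $j=0$ and $kd/\beta$ at $j=k$, so it is at most $kD$. □

We also record the concentration bound used below. Suppose that the function $g_j-g_{j-1}$ and a cube are determined before the outcome of a fixed round $\sigma$. Sum $y_j(\tau)-\mu_j(z_\tau)$ over the first $n=n_{k,j}$ visits to this cube from round $\sigma$ on, or over all such visits if there are fewer. This is a martingale with at most $n$ predictably selected increments, each of conditional range $2u_j$. By the Azuma–Hoeffding inequality,

$$\mathbb P\big(|\text{sum}|>nu_k\big)\le2\exp\big(-nu_k^2/(2u_j^2)\big)=2e^{-\iota}.\tag{EC.2}$$

## Appendix EC.2: Proofs for Section 4

### EC.2.1. Proof of Theorem 1

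The first bound is trivial if $m^*=0$, so assume $m^*\ge1$. The functions $V_t$ take values in $[0,1]$, are nonincreasing in $t$, and are $\mathcal F_t$-measurable.

**Step 1: Concentration.** Fix $k$, $j$ and a deterministic tuple $(\sigma_1,\dots,\sigma_k)\in\{1,\dots,T\}^k$. Form the targets as in Algorithm 1. For $i\le j$, the time index of $V^i$ is at most $\sigma_j$. Hence $g_j-g_{j-1}$ is $\mathcal F_{\sigma_j}$-measurable, and so is the cube containing $z_{\sigma_j}$.

Every window used by the algorithm consists of the first $n_{k,j}$ visits to such a cube from round $\sigma_j$ on, for some tuple. By (EC.2) and a union bound, all windows are typical except with probability $2M^2T^Me^{-\iota}\le\delta/2$.

By Azuma–Hoeffding, except with probability $e^{-\iota}\le\delta/2$,

$$\sum_{t\le T}\big[P_{z_t}(V_t-V^*)-(V_t-V^*)(s_{t+1})\big]\le\sqrt{2T\iota}\le2\iota B.\tag{EC.3}$$

We work on both events from now on.

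**Step 2: Approximate optimism.** Put $\xi=11MHu_{m^*}$. We show by induction that $Q_t\ge Q^*-\xi$. This is clear for $t=0$.

If it holds before round $t$, all targets used in round $t$ are at least $V^*-\xi$. For any $m$ in the minimum of the update, apply Lemma 1(II) at level $\min(m,m^*)$. This gives

$$\max_{k\le m}Y_{t,k}(z)+11Mu_m\ge Q^*(z)-\gamma\xi-11Mu_{m^*}=Q^*(z)-\xi,$$

which completes the induction. Consequently, the quantities

$$\Delta_t=V_t-V^*+\xi,\qquad d_t=P_{z_t}\Delta_t$$

are nonnegative.

**Step 3: A potential for stale targets.** For $j\le k\le m^*$, define

$$\psi_t^{k,j}=\max\{E_{k,j}V_t-u_j,\ E_{k,j}V^*-\xi\}-(E_{k,j}V^*-\xi).$$

This function is nonnegative and nonincreasing in $t$. Both entries of the maximum are at most $V_t$. Therefore, for $\sigma\le t$,

$$\big(E_{k,j}V_\sigma-u_j-V_t\big)_+\le\psi_\sigma^{k,j}-\psi_t^{k,j}.\tag{EC.4}$$

We have $E_{k,j}V^*\ge V^*-u_j$ outside $X_k$, and $E_{k,j}V^*\ge0$ everywhere. Hence

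$$\psi_t^{k,j}\le\Delta_t+\mathbf 1_{X_k}.\tag{EC.5}$$

Each of $\psi_t^{k,j}$ and $\psi_\sigma^{k,j}-\psi_t^{k,j}$ is a difference of two $\lambda_{k,j}$-Lipschitz functions of oscillation at most one. By soundness, its expectation under $P_z$ varies by at most $2u_k$ within a cube of $\mathcal P_{k,j}$.

Fix such a cube and a point $\bar z$ in it. Let $\tau_1<\tau_2<\cdots$ be its visit times. Write $n=n_{k,j}$ and $\phi_i=P_{\bar z}\psi^{k,j}_{\tau_i}$. The sequence $\phi_i$ is nonnegative and nonincreasing. By (EC.5) and sharpness, $\phi_i\le d_{\tau_i}+3u_k$.

Let $K=\lceil2M^2H\rceil$. Define $b^{k,j}_{\tau_i}=\phi_{i-2n}-\phi_i$ if $i>(K+2)n$, and $b^{k,j}_{\tau_i}=0$ otherwise. If the cube has more than $(K+2)n$ visits, telescoping gives

$$\sum_ib^{k,j}_{\tau_i}\le2n\phi_{Kn}\le\frac2K\sum_{i\le Kn}\phi_i\le\frac2K\sum_id_{\tau_i}+6nu_k.$$

Otherwise the left side is zero. Put $b_t=\sum_{j\le k\le m^*}b_t^{k,j}$. Summing over cubes and pairs $(k,j)$, and using (3), we obtain

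$$\sum_tb_t\le(1-\gamma)\sum_td_t+12M^2\iota B.\tag{EC.6}$$

**Step 4: One round.** Call level $k$ *mature* in round $t$ if, for all $j\le k$, the cube of $\mathcal P_{k,j}$ containing $z_t$ has at least $(K+2)n_{k,j}$ earlier visits. Let $m_t$ be the largest $m\le m^*$ such that levels $1,\dots,m$ are mature, allowing $m_t=0$. These levels were available at $z_t$ when $Q_{t-1}$ was computed.

Fix $k\le m_t$ and consider $Y_{t-1,k}(z_t)$. Each target $V^i$ equals $V_{\sigma_j}$ for some $j\ge i$, and $E_{k,i}V_{\sigma_j}-u_i\le E_{k,j}V_{\sigma_j}-u_j$. Thus (6) and (EC.4) give

$$g_k\le V_t+\sum_{j\le k}\big(\psi^{k,j}_{\sigma_j}-\psi^{k,j}_t\big).$$

Suppose that round $t$ is visit number $i$ to its cube in $\mathcal P_{k,j}$. Since $Q_{t-1}$ uses rounds up to $t-2$, round $\sigma_j$ has visit number at least $i-n_{k,j}-1\ge i-2n_{k,j}$. Therefore,

$$P_{z_t}\big(\psi^{k,j}_{\sigma_j}-\psi^{k,j}_t\big)\le b_t^{k,j}+2u_k.$$

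Lemma 1(I) absorbs the terms $2u_k$, so $Y_{t-1,k}(z_t)\le\mathcal TV_t(z_t)+b_t$. Taking $m=m_t$ in the update yields

$$V_{t-1}(s_t)=Q_{t-1}(z_t)\le\mathcal TV_t(z_t)+b_t+11Mu_{m_t}.$$

This also holds when $m_t=0$, because the right side then exceeds one. Subtract $Q^*(z_t)$, add $\xi$, and use $(1-\gamma)\xi\le11Mu_{m_t}$ to get

$$\Delta_{t-1}(s_t)+\operatorname{gap}_t\le\gamma d_t+b_t+22Mu_{m_t}.\tag{EC.7}$$

**Step 5: Summation.** By (3), level $k$ is immature in at most $2M(K+2)\iota B2^k$ rounds. It is immature whenever $m_t=k-1<m^*$. Since $K+2\le5M^2H$,

$$\sum_tu_{m_t}\le Tu_{m^*}+20M^4H\iota B.$$

Next, (EC.3) and $\Delta_T(s_{T+1})-\Delta_0(s_1)\le1$ imply

$$\sum_td_t\le\sum_t\Delta_{t-1}(s_t)+3\iota B.$$

Sum (EC.7) and insert these two bounds and (EC.6). The terms $\Delta_{t-1}(s_t)$ cancel, leaving

$$\operatorname{Reg}_T\le22MTu_{m^*}+(440+12+3)M^5H\iota B.$$

For (7), let $m^*$ be the largest $m\in\{1,\dots,M\}$ with $B\ge\Gamma2^{m(D-1)}$, or zero if there is none. By Lemma 2, levels up to $m^*$ are sound and sharp. If $m^*<M$, then $u_{m^*}\le2(\Gamma/B)^{1/(D-1)}$. If $m^*=M$, then $Tu_{m^*}\le2\sqrt T\le2B$. □

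### EC.2.2. Hard Instances

In the lower bounds, constants depend only on $p,q,\gamma,\nu,\beta,L$. Rewards are Bernoulli and independent of next states given $z$, and trajectories start at $0$. Superscripts denote coordinates, $x=s^{(1)}$, and $\mathbf e=(1,0,\dots,0)\in\mathcal S$.

Define the 1-Lipschitz shift

$$\Phi(s,a)=\big((1+a^{(1)})/2,\ x\vee\tfrac12,\ s^{(2)},\dots,s^{(p-1)}\big),$$

keeping only the first $p$ entries when $p\le2$. From any state, $p$ shifts with suitable actions reach any prescribed point of $[1/2,1]^p$.

For $\kappa\in(0,1/2]$ and $\varepsilon\in(0,1/8]$, the *base MDP* $\mathcal E_0$ has

$$r_0(z)=\tfrac12-\varepsilon a^{(1)},\qquad P_z=\kappa\delta_{\Phi(z)}+(1-\kappa)\delta_0.$$

It belongs to $\mathfrak M(1,1;1)$ and has $V^*\equiv1/2$. The gap at $z$ is $(1-\gamma)\varepsilon a^{(1)}$.

Let $h\le1/4$ be a power of two. Divide $[1/2,1]^d$ into $(2h)^{-d}$ cubes of side $h$. For an open cube $U$ with center $z_U$, let $b_U(z)=(h/2-\|z-z_U\|)_+$. We define an alternative $\mathcal E_U$ and a gain $\zeta$ in one of two ways.

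**Reward alternative, used when $D=d/\nu+2$.** Take $\kappa=1/2$, keep the base kernel, and set

$$r=r_0+h^{\nu-1}b_U/2,\qquad \zeta=(1-\gamma)h^\nu/4.$$

**Transition alternative, used otherwise.** By Assumption 1, we can fix $\kappa$ so that $\gamma'=\gamma(1-\kappa)$ and $\ell=(\gamma')^{-1/\beta}$ satisfy $\ell\le L$. Put $\eta=1/(8\ell)$ and

$$w(x)=\min\{x,(\tfrac12-x)_+\},\qquad F(x)=\min\{\ell w(x),\tfrac14\},\qquad G(x)=(1-\gamma)\eta\,w(x)^\beta.$$

Set $\zeta=\gamma'G(h/2)$ and

$$r(z)=r_0(z)+\eta\big(w(x)^\beta-\gamma'4^{-\beta}\big)_+,\qquad P_z=\kappa\delta_{\Phi(z)}+(1-\kappa)\delta_{(F(x)+b_U(z))\mathbf e}.$$

In both cases, choose $\varepsilon=(\gamma\kappa)^p\zeta/2$. Then $\varepsilon=c_0h^\nu$ or $\varepsilon=c_0h^\beta$, respectively, for a constant $c_0\in(0,1/8]$. Consecutive available values of $\varepsilon$ differ by a factor of at most two.

**Lemma EC.1.** *The MDP $\mathcal E_U$ belongs to $\mathfrak M(\nu,\beta;L)$, and its optimal value is at least $1/2+\varepsilon$ at every state. Let $\mathcal E_0'$ be the transition alternative with $b_U$ replaced by zero. It belongs to the same class and has $V^*(0)=1/2$.*

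*Proof.* In the reward alternative, $r$ is $\nu$-Hölder with constant one, and the kernel is 1-Lipschitz in Wasserstein distance. Since $\Phi$ is 1-Lipschitz, value iteration preserves $\nu$-Hölder continuity with constant one. As $\beta\le\nu$, membership follows.

In the transition alternative, $F$ and $b_U$ are never positive together. Hence $F+b_U=\max(F,b_U)$ is $\ell$-Lipschitz and at most $1/4$, and the kernel is $\ell$-Lipschitz in Wasserstein distance. The added reward vanishes unless $w(x)\ge1/(4\ell)$, so its Lipschitz constant is at most $4\ell\eta=1/2$. It remains to check $V^*$.

Since $\gamma'\ell^\beta=1$, we have $(1-\gamma)(r-r_0)=G(x)-\gamma'G(F(x))$. Let $\bar s$ be $s$ with $x$ replaced by $x\vee\frac12$. If $V(s)=G(x)+W(\bar s)$, then

$$\mathcal TV(z)=G(x)+\Big[(1-\gamma)r_0(z)+\gamma'G(b_U(z))+\gamma\kappa W(\Phi(z))+\gamma'W(\mathbf e/2)\Big].$$

The bracket depends on $s$ only through $\bar s$. The function $G$ is $\beta$-Hölder with constant $\eta$. If $W$ is too, then so is the maximum of the bracket over $a$, because $\gamma'+\gamma\kappa\le1$. By value iteration, $V^*$ has this form. It is therefore $\beta$-Hölder with constant $2\eta\le1$, and $V^*(y\mathbf e)=G(y)+V^*(0)$ for $y\le1/4$. When $b_U=0$, the fixed point is $W\equiv1/2$, which proves the claim about $\mathcal E_0'$.

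In both alternatives, always playing $a=0$ shows that $V^*\ge1/2$. It follows that $Q^*(z_U)\ge1/2+\zeta-(1-\gamma)\varepsilon$. From any state, attempt the $p$ shifts leading to the state component of $z_U$. Each succeeds with probability $\kappa$, costs at most $(1-\gamma)\varepsilon$, and leads to a state of value at least $1/2$ on failure. Backward induction gives

$$V^*\ge\tfrac12+(\gamma\kappa)^p\zeta-(1-\gamma)\varepsilon\sum_{i\ge0}(\gamma\kappa)^i\ge\tfrac12+\varepsilon.\qquad\square$$

Let $N_U$ be the number of samples in $U$. Write $\mathbb P_0$ and $\mathbb P_U$ for the laws of the data under $\mathcal E_0$ and $\mathcal E_U$. For transition alternatives with samples that need not form a trajectory, let $\mathbb P_0$ instead refer to $\mathcal E_0'$.

**Lemma EC.2.** *There is a constant $c_1>0$ such that the following holds. If $\sum_U\mathbb E_0N_U\le c_1\varepsilon^{-D}$, then a cube minimizing $\mathbb E_0N_U$ satisfies $\operatorname{TV}(\mathbb P_0,\mathbb P_U)\le\min\{c_0,0.1\}$. For transition alternatives, it also satisfies $\mathbb P_0(N_U\ge1)\le0.1$.*

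*Proof.* The chosen cube has $\mathbb E_0N_U\le(2h)^dc_1\varepsilon^{-D}$.

For reward alternatives, this bound equals $2^dc_1c_0^{-D}h^{-2\nu}$. The mean rewards lie in $[1/4,3/4]$, agree outside $U$, and differ by at most $h^\nu/4$. The chain rule gives $\operatorname{KL}(\mathbb P_0\|\mathbb P_U)\le h^{2\nu}\mathbb E_0N_U/3$. Pinsker's inequality proves the claim for small $c_1$.

For transition alternatives, the bound equals $2^dc_1c_0^{-D}$. The MDPs $\mathcal E_0'$ and $\mathcal E_U$ agree outside $U$. A trajectory of $\mathcal E_0$ stays in $\{0\}\cup\{x\ge1/2\}$, where $w=F=0$. On these states, $\mathcal E_0$ also agrees with $\mathcal E_U$ outside $U$. In either case, the two experiments can be coupled until the first sample in $U$. Hence $\operatorname{TV}\le\mathbb P_0(N_U\ge1)\le\mathbb E_0N_U$, and the claim follows for small $c_1$. □

### EC.2.3. Proofs of Theorems 2 and 3

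*Proof of Theorem 2.* Choose the largest available $\varepsilon\le c_2B^{-1/(D-1)}$, where $c_2$ is a small constant. In $\mathcal E_0$, every visit to one of the cubes has gap at least $(1-\gamma)\varepsilon/2$. For $c_2$ small enough,

$$\sum_U\mathbb E_0N_U\le2HB/\varepsilon\le c_1\varepsilon^{-D}\qquad\text{and}\qquad(2h)^d\le c_0.$$

Take the cube $U$ given by Lemma EC.2.

For a reward alternative,

$$\mathbb E_UN_U\le\mathbb E_0N_U+T\operatorname{TV}(\mathbb P_0,\mathbb P_U)\le(2h)^dT+c_0T\le2c_0T.$$

Lemma EC.1 gives $V^*(s_t)-r(z_t)\ge\varepsilon-(h^\nu/4)\mathbf 1\{z_t\in U\}$. Since $\varepsilon=c_0h^\nu$, identity (2) yields $\mathbb E_U\operatorname{Reg}_T\ge(1-\gamma)\varepsilon T/2-1$.

For a transition alternative, let $\tau$ be the first round with $z_t\in U$, or $T+1$ if there is none. The coupling in Lemma EC.2 gives $\mathbb P_U(\tau=T+1)\ge0.9$. Before $\tau$, we have $r(z_t)\le1/2$ and $V^*(s_t)\ge1/2+\varepsilon$. Since all gaps are nonnegative, (2) yields $\mathbb E_U\operatorname{Reg}_T\ge0.9(1-\gamma)\varepsilon T-1$.

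In both cases $\varepsilon\ge c_2B^{-1/(D-1)}/2$, which proves the theorem. □

*Proof of Theorem 3.* Part (I) follows from (7) and $\operatorname{Reg}_T\le T$, since $M$, $\iota$ and $\Gamma$ are polylogarithmic in $T$.

For (II), let $\theta\le1$ be the limit superior in the definition of $e$, taken for the class $\mathfrak M(1,1;1)$ alone. Every class contains this one, so $e\ge\theta$. For any $\theta'>\theta$, Theorem 2 applies with $B=T^{\theta'}$ for all large $T$. Choosing $L$ to satisfy Assumption 1 and letting $\theta'\downarrow\theta$ gives $e\ge1-\theta/(D-1)$. The same argument with $\nu=\beta=L=1$ gives $\theta\ge1-\theta/(d+1)$, that is, $\theta\ge\theta_0$.

Finally, let $\theta_0\le\theta<\theta'<1$. Then $e_\theta<e_{\theta'}$ at $(1,1)$, and $e_\theta>e_{\theta'}$ when $D$ is large. These functions are thus pairwise incomparable, and each lies below $e_1\equiv1$. □

## Appendix EC.3: Proofs for Section 5

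*Proof of Theorem 4.* The targets for each block are determined before that block begins. There are at most $2IM^2C$ window averages, so by (EC.2) all windows are typical with probability at least $1-\delta$. All levels are sound by Lemma 2.

The proof of Lemma 1 applies unchanged when $(r,R,V^*,Q^*)$ is replaced by $(1-r,1-R,1-V^*,1-Q^*)$. By (6) and Lemma 1(I), in every block,

$$Y_k\le\mathcal T\underline V,\qquad 1-Y'_k\ge\mathcal T\overline V.$$

Induction over blocks gives $\underline Q\le Q^*\le\overline Q$. Since $\underline V$ never decreases, the final functions satisfy $\underline Q\le\mathcal T\underline V$. Hence $\underline V(s)\le\mathcal T\underline V(s,\pi(s))$. Iterating this inequality proves $\underline V\le V^\pi$.

For (II), let $k$ be the largest positive integer with $C\ge\Gamma2^{kD}$. If there is none, the claimed bound exceeds one. Otherwise $k\le M$, level $k$ is sharp, and $u_k\le2(\Gamma/C)^{1/D}$.

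With covering data, this level is used at every $z$ in every block. By Lemma 1(II), the error $\xi_i=\|Q^*-\underline Q\|_\infty$ after block $i$ satisfies

$$\xi_i\le\gamma\xi_{i-1}+11Mu_k.$$

The upper error satisfies the same recursion. Since $\gamma^I\le1/C$, the final width is at most $2/C+22MHu_k\le46MH(\Gamma/C)^{1/D}$. □

*Proof of Theorem 5.* Choose the largest available $\varepsilon\le c_3n^{-1/D}$, where $c_3$ is a small constant. Then $\sum_U\mathbb E_0N_U\le n\le c_1\varepsilon^{-D}$. Lemma EC.2 provides a cube $U$ with $\operatorname{TV}(\mathbb P_0,\mathbb P_U)\le0.1$.

By Lemma EC.1, both MDPs belong to $\mathfrak M(\nu,\beta;L)$, and their optimal values at $0$ differ by at least $\varepsilon$. Under $\mathbb P_0$, the interval contains the first value with probability at least $0.9$ and the second with probability at least $0.8$. Its length is therefore at least $\varepsilon\ge c_3n^{-1/D}/2$ with probability at least $0.7$. In cases (I) and (II), $\mathbb P_0$ refers to $\mathcal E_0\in\mathfrak M(1,1;1)$. □
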